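# Congestion in discrete mean field games: the cost of letting each state choose

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the discrete mean field games of Gomes, Mohr and Souza, each row of the transition matrix minimizes the average cost of the agents in the corresponding state. When costs depend on traffic, the agents in a state therefore act as a coalition that lasts for one step. We ask what these coalitions do to the equilibrium. Our costs are built from nonnegative increasing latency functions $\ell$ with $(x\ell)''>0$, and may couple all the rows.

For every family of such functions, and without entropy penalty, we determine the worst ratio, over all numbers of states, between the critical value and the cost of an optimal stationary flow. For polynomials of degree at most $p$ with nonnegative coefficients it is $(p+1)^{p+1}$. In the affine case this gives $4$, whereas individually selfish routing loses at most a factor $4/3$.

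We also show that the critical value is unique in every game built from $\ell$ if and only if $x\ell''\le 2\ell'$, so that cubic latencies are admissible and quartic ones are not. The same condition characterizes uniqueness of the traffic loads in the initial-terminal value problem. With a positive entropy penalty, it gives exponential convergence to equilibrium.

## 1 Introduction

Gomes, Mohr and Souza [GMS] carried the mean field games of Lasry and Lions [LL] over to discrete time and finitely many states. In their model the transition cost $c_{ij}(\pi,P)$ may depend on the whole transition matrix, and row $i$ is chosen with its own effect on this cost taken into account. If the cost is due to congestion, the agents in state $i$ thus coordinate their next move, and afterwards disperse. One might expect the outcome to lie between selfish behaviour and central planning. We show that it can be much worse than either, and find by exactly how much. We also find exactly when the critical value is determined by the data.

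Let $\mathbb S$ be the set of probability vectors on $d$ states, and $\mathbb S^d$ the set of stochastic matrices. For $\pi\in\mathbb S$, $P\in\mathbb S^d$ and $V\in\mathbb R^d$, put
$$e_i(\pi,P,V)=\sum_jP_{ij}\big(c_{ij}(\pi,P)+V_j\big).$$
We recall the notions of solution from [GMS].

**Definition 1.** $P$ is a *Nash minimizer* for $(\pi,V)$ if, for each $i$, no change of row $i$ alone decreases $e_i$.

**Definition 2.** A *solution* is a sequence $(\pi^n,V^n)$ such that
$$V^n=e(\pi^n,P^n,V^{n+1}),\qquad \pi^{n+1}=\pi^nP^n,$$
for some Nash minimizers $P^n$ for $(\pi^n,V^{n+1})$. In the *initial-terminal value problem*, the first $\pi$ and the last $V$ are given. A pair $(\bar\pi,\bar V)$ is a *stationary solution* with *critical value* $\bar\lambda$ if $e(\bar\pi,\bar P,\bar V)=\bar V+\bar\lambda$ and $\bar\pi\bar P=\bar\pi$ for some Nash minimizer $\bar P$ for $(\bar\pi,\bar V)$.

A *latency function* is a nonnegative $\ell\in C^1([0,\infty))\cap C^2((0,\infty))$ with $\ell'>0$ on $(0,\infty)$. We write $L(x)=x\ell(x)$. Our games have finitely many resources $r$, each with a latency function $\ell_r$. The move $i\to j$ uses an amount $\alpha^r_{ij}\ge0$ of resource $r$. Set
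$$q_i^r=\sum_j\alpha^r_{ij}P_{ij},\qquad x_r=\sum_i\pi_iq_i^r .$$
We call $x_r$ the *load* of $r$. The transition cost is
$$c_{ij}(\pi,P)=a_{ij}+\sum_r\alpha_{ij}^r\,\ell_r(x_r)+\epsilon\ln P_{ij},\tag{1}$$
where $a_{ij}\ge0$, $\epsilon\ge0$ and $0\ln0=0$.

The game is *built from* a family $\mathcal L$ if every $\ell_r$ is a positive multiple of a member of $\mathcal L$. Examples of such costs are link costs $b\,\ell(\alpha\pi_iP_{ij})$, departure costs $b\,\ell(\pi_i)$, and arrival costs $b\,\ell((\pi P)_j)$. A resource is *private* if only moves out of a single state use it.

The uniqueness and convergence theorems of [GMS] require that $c_{ij}$ involve only row $i$ of $P$, which excludes arrival costs and shared resources in general. Their monotonicity hypothesis is verified only for costs $W_i(\pi)+\tilde c_{ij}(P_{i\cdot})$, which excludes link costs.

For non-separable costs there is a sufficient condition for uniqueness due to Lions (see [AP]). Guéant [Gu] extended it to graphs in continuous time, and [CDF] gives a more recent criterion. Applied formally to a private link with latency $x^p$, Lions' condition reads $p\le3$. These results do not treat costs that depend on the other rows, and they give no converse.

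For fixed $(\pi,V)$, a Nash minimizer is an equilibrium of an atomic splittable congestion game. In that static setting, uniqueness up to degree three goes back to Altman, Başar, Jiménez and Shimkin [ABJS], and Harks [H2] characterized the cost classes that guarantee uniqueness. Our difficulty is a different one. The demands $\pi_i$ are unknown, and a state balances *marginal* costs while passing its *average* cost back to its predecessors. In our counterexamples all resources are private, so the rows do not interact within a single step.

The inefficiency of mean field equilibria of individual agents was studied in [CR]. In static routing with affine latencies, the worst ratio is $4/3$ for selfish agents [RT] and $3/2$ for coalitions that last the whole trip [CCS, RS]. For selfish agents and degree $p$ it grows like $p/\ln p$ [R]. The model closest to ours is that of Papadimitriou and Valiant [PV], in which network components route traffic with knowledge of the whole network. There the ratio is unbounded, even for linear latencies. The number $(p+1)^{p+1}$ appears in a different, priority-based model [FOV]. Our upper bound uses the standard smoothness argument [H1, RS]; the main work is the matching construction.

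The paper is arranged as follows. The assumptions are collected in §2, and §3 proves a monotonicity inequality for Nash minimizers. Assuming $L''>0$, we show that $x\ell''\le2\ell'$ is sufficient and necessary for uniqueness of the critical value (§4, theorems 1 and 2) and of the loads in the initial-terminal value problem (§5, theorems 3 and 4). Under these two conditions and for $\epsilon>0$, §6 proves exponential convergence (theorem 5). Our main result, theorem 6 in §7, gives the exact loss of efficiency for $\epsilon=0$.

## 2 Main Assumptions

The first assumption makes each row's problem convex. It is in force throughout the paper.

**Assumption 1.** Every latency function satisfies $L''(x)=2\ell'(x)+x\ell''(x)>0$ for $x>0$.

The second is used for uniqueness and convergence. Theorem 6 does not need it.

**Assumption 2.** Every latency function satisfies $x\ell''(x)\le2\ell'(x)$ for $x>0$.

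A nonconstant polynomial with nonnegative coefficients satisfies assumption 1. It satisfies assumption 2 exactly when its degree is at most three. In particular, the quartic latency $1+0.15x^4$, customary in traffic engineering, violates assumption 2.

We write $\|V\|_\#=\max V-\min V$, and $H(\cdot|\cdot)$ for relative entropy.

## 3 The Transition Matrix

### 3.1 Convexity and optimality conditions

By (1),
$$e_i=\sum_jP_{ij}(a_{ij}+V_j+\epsilon\ln P_{ij})+\sum_rq_i^r\ell_r(x_r).$$
Fix $C_0$ such that $|e_i(\pi,P,V)-\sum_jP_{ij}V_j|\le C_0$ for all $i,\pi,P,V$.

**Lemma 1.** The function $e_i$ is convex in row $i$. Its minimum over that row lies within $C_0$ of $\min V$.

*Proof.* The second derivative of $q_i\ell(x)$ in $q_i$ is $\pi_i(2\ell'(x)+\pi_iq_i\ell''(x))$. It is nonnegative by assumption 1, since $0\le\pi_iq_i\le x$. The second claim follows from the choice of $C_0$. ∎

**Lemma 2.** Let $P$ be a Nash minimizer for $(\pi,V)$, and let $U=e(\pi,P,V)$. For every $\hat P\in\mathbb S^d$, with corresponding quantities $\hat q_i^r$,
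$$U_i\le\sum_j\hat P_{ij}(a_{ij}+V_j+\epsilon\ln P_{ij})+\sum_r\Big[\hat q_i^r\ell_r(x_r)+\pi_iq_i^r\ell_r'(x_r)(\hat q_i^r-q_i^r)\Big].\tag{2}$$
If $\epsilon>0$, then $P>0$, and
$$\epsilon\ln P_{ij}+a_{ij}+V_j+\sum_r\alpha_{ij}^r\big(\ell_r(x_r)+\pi_iq_i^r\ell'_r(x_r)\big)\quad\text{does not depend on }j.\tag{3}$$

*Proof.* If $\epsilon>0$, then $P>0$ because $t\ln t$ has slope $-\infty$ at $0$, and (3) is the Lagrange condition. For any $\epsilon\geq 0$, the derivative of $e_i$ in the direction $\hat P_{i\cdot}-P_{i\cdot}$ is nonnegative. Adding $U_i$ to it gives (2). ∎

### 3.2 A monotonicity inequality

**Lemma 3.** Suppose assumption 2 holds, and let $g=\sqrt{\ell'}$. For distinct $x,\tilde x\ge0$,
$$x\tilde x\,\big(g(x)-g(\tilde x)\big)^2<(x-\tilde x)\big(\ell(x)-\ell(\tilde x)\big).$$

*Proof.* We may take $0<\tilde x<x$. The two assumptions give $|g'(s)|\le g(s)/s$. By the Cauchy–Schwarz inequality,
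$$\big(g(x)-g(\tilde x)\big)^2\le\Big(\int_{\tilde x}^x\frac{g(s)}s\,ds\Big)^2\le\int_{\tilde x}^x\ell'(s)\,ds\int_{\tilde x}^x\frac{ds}{s^2}=\big(\ell(x)-\ell(\tilde x)\big)\frac{x-\tilde x}{x\tilde x}.$$
Equality in the second step would make $s^2\ell'(s)$ constant. This is impossible, because its derivative is $sL''(s)>0$. ∎

**Proposition 1.** Suppose assumption 2 holds. Let $P,\tilde P$ be Nash minimizers for $(\pi,V)$ and $(\tilde\pi,\tilde V)$, with values $U,\tilde U$. Then
$$(\pi-\tilde\pi)\cdot(U-\tilde U)-(\pi P-\tilde\pi\tilde P)\cdot(V-\tilde V)\ \ge\ \epsilon\sum_i\Big[\tilde\pi_iH(\tilde P_{i\cdot}|P_{i\cdot})+\pi_iH(P_{i\cdot}|\tilde P_{i\cdot})\Big].\tag{4}$$
If the left-hand side vanishes, then all loads coincide, and
$$\tilde\pi\cdot(U-\tilde U)\le\tilde\pi\tilde P\cdot(V-\tilde V).\tag{5}$$

*Proof.* Take $\hat P=\tilde P$ in (2), subtract $\tilde U_i$, multiply by $\tilde\pi_i$ and sum. Omitting the index $r$ inside the brackets, we get
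$$\begin{aligned}\tilde\pi\cdot(U-\tilde U)-\tilde\pi\tilde P\cdot(V-\tilde V)\le{}&-\epsilon\sum_i\tilde\pi_iH(\tilde P_{i\cdot}|P_{i\cdot})\\&+\sum_r\Big[\tilde x\big(\ell(x)-\ell(\tilde x)\big)+\ell'(x)\sum_i\pi_i\tilde\pi_iq_i(\tilde q_i-q_i)\Big].\end{aligned}\tag{6}$$
Add the same inequality with the roles exchanged. This gives (4) with an extra term $\sum_rD_r$ on the right, where
$$D=(x-\tilde x)\big(\ell(x)-\ell(\tilde x)\big)+\sum_i\pi_i\tilde\pi_i(q_i-\tilde q_i)\big(q_i\ell'(x)-\tilde q_i\ell'(\tilde x)\big).$$
Writing $g=g(x)$ and $\tilde g=g(\tilde x)$, we have
$$(q_i-\tilde q_i)(q_ig^2-\tilde q_i\tilde g^2)=(q_ig-\tilde q_i\tilde g)^2-q_i\tilde q_i(g-\tilde g)^2 .$$
Since $\sum_i\pi_iq_i\,\tilde\pi_i\tilde q_i\le x\tilde x$, it follows that
$$D\ge(x-\tilde x)\big(\ell(x)-\ell(\tilde x)\big)-x\tilde x(g-\tilde g)^2+\sum_i\pi_i\tilde\pi_i(q_ig-\tilde q_i\tilde g)^2 .$$
By lemma 3, $D\ge0$, which proves (4).

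If the left-hand side of (4) vanishes, then every $D_r=0$. This forces $x=\tilde x$, and then $\ell'(x)\pi_i\tilde\pi_i(q_i-\tilde q_i)=0$ for all $i$. So the brackets in (6) vanish, and (5) follows. ∎

### 3.3 Uniqueness of the Nash minimizer

**Proposition 2.** Suppose assumption 2 holds and $\epsilon>0$. Then each $(\pi,V)$ has at most one Nash minimizer.

*Proof.* By proposition 1, two Nash minimizers have the same loads, and the same row $i$ whenever $\pi_i>0$. If $\pi_i=0$, then (3) determines row $i$ from the loads. ∎

## 4 Stationary Solutions

### 4.1 Existence and uniqueness

**Proposition 3.** A stationary solution exists.

*Proof.* Given $(\pi,V,P)\in\mathbb S\times[0,2C_0]^d\times\mathbb S^d$, let $B_i$ be the set of rows that minimize $e_i$ when the other rows of $P$ are kept, and let $U_i$ be the minimum. By lemma 1 and continuity, the correspondence
$$(\pi,V,P)\mapsto\{\pi P\}\times\{U-\min U\}\times\prod_iB_i$$
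maps this compact convex set into itself, has nonempty convex values, and has a closed graph. Kakutani's theorem gives a fixed point, which is a stationary solution. ∎

**Theorem 1.** Suppose assumption 2 holds. Then all stationary solutions have the same critical value and the same loads. If $\epsilon>0$, the stationary solution is unique, up to adding a constant to $\bar V$.

*Proof.* For two stationary solutions the left-hand side of (4) is zero. So the loads agree, and (5) reads $\lambda\le\tilde\lambda$. By symmetry $\lambda=\tilde\lambda$.

If $\epsilon>0$, both matrices and both distributions are positive, and (4) gives $P=\tilde P$. Hence $\pi=\tilde\pi$, and by (3) the vector $V-\tilde V$ is constant. ∎

### 4.2 A game with four states

Let $\ell$ satisfy $x_0\ell''(x_0)>2\ell'(x_0)$ for some $x_0>0$. We claim that there are positive numbers $u,\tilde u,w,\tilde w$ with $w-\tilde w>u-\tilde u>0$ and
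$$F:=\frac{u^2\ell'(u)}{u+w}-\frac{\tilde u^2\ell'(\tilde u)}{\tilde u+\tilde w}\ >\ \Delta:=\frac{L'(u)-L'(\tilde u)}2\ >\ 0.\tag{7}$$
Indeed, for $\tilde u=x_0$, $u=x_0+h$, $w=h$ and $\tilde w=0$, we have
$$F=hx_0\ell''(x_0)+o(h),\qquad\Delta=h\big(\ell'(x_0)+\tfrac12x_0\ell''(x_0)\big)+o(h).$$
So (7) holds for small $h>0$. It persists for $\tilde w=\zeta$ and $w=h+2\zeta$ with $\zeta>0$ small.

Put
$$Z=u+w+\tilde u+\tilde w,\qquad\sigma=\frac{u+w}Z,\qquad\tau=\frac{\tilde u+w}Z,\qquad a=\frac{L'(u)+L'(\tilde u)}2 .$$
Both $\sigma$ and $\tau$ exceed $1/2$.

The *base game* has states $A,B,X,Y$ and parameters $\alpha,M>0$. Apart from the entropy term, its costs are
$$c_{AX}=\ell(\alpha\pi_AP_{AX}),\qquad c_{BY}=\ell(\alpha\pi_BP_{BY}),\qquad c_{AY}=c_{BX}=a,$$
$$c_{XA}=c_{XB}=c_{YA}=c_{YB}=0,$$
and every other move costs $M$. The game is invariant under the involution $\iota$ that exchanges $A$ with $B$ and $X$ with $Y$.

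**Lemma 4.** Let $\epsilon=0$, $\alpha\pi_A=u+w$ and $\alpha\pi_B=\tilde u+\tilde w$. Consider vectors $V$ for which the moves of cost $M$ are not used. The fraction of the mass of $\{A,B\}$ that moves to $Y$ is a nonincreasing function of $V_Y-V_X$. When $V_Y-V_X=\Delta$, this fraction is $\tau$, and $U_A-U_B=\Delta-F<0$.

*Proof.* The derivatives of $e_A$ in $P_{AX}=1-P_{AY}$, and of $e_B$ in $P_{BY}=1-P_{BX}$, are
$$L'(\alpha\pi_AP_{AX})-a-(V_Y-V_X),\qquad L'(\alpha\pi_BP_{BY})-a+(V_Y-V_X).$$
Both are strictly increasing in the respective probability. This gives uniqueness of the two rows, and the monotonicity.

For $V_Y-V_X=\Delta$, the derivatives vanish when $\alpha\pi_AP_{AX}=u$ and $\alpha\pi_BP_{BY}=\tilde u$. The fraction moving to $Y$ is then $\tau$, and
$$U_A=a+V_Y-\frac{u^2\ell'(u)}{u+w},\qquad U_B=a+V_X-\frac{\tilde u^2\ell'(\tilde u)}{\tilde u+\tilde w}.\qquad∎$$

Thus $A$ is more crowded than $B$ and yet cheaper. Its additional agents send more traffic to $Y$ than to $X$, while most of its agents pay the price of $X$.

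### 4.3 Non-uniqueness of the critical value

**Theorem 2.** Let $\ell$ satisfy assumption 1 but not assumption 2, and let $\epsilon\ge0$. There is a game built from $\ell$, with four states and only private resources, that has two stationary solutions with different distributions and different critical values.

*Proof.* Multiplying all costs by a constant rescales $\epsilon$. So it suffices to treat $\epsilon=0$ and small $\epsilon>0$. Take the base game with $\alpha=2Z$ and $M>a+\Delta$, and set
$$V_A=-\epsilon\ln\sigma,\qquad V_B=-\epsilon\ln(1-\sigma),\qquad V_X=-\Delta/2,\qquad V_Y=\Delta/2 .$$

Let $\epsilon=0$. The moves of cost $M$ are not used, whatever $\pi$ is. Choose a Nash minimizer in which $X$ and $Y$ move to $A$ and $B$ with probabilities $\sigma$ and $1-\sigma$. The equation $\pi P=\pi$ then forces $\pi_A=\sigma/2$ and $\pi_B=(1-\sigma)/2$. By lemma 4 it has the unique solution with $\pi_Y=\tau/2$ and $\pi_X=(1-\tau)/2$. For $\Psi=e(\pi,P,V)-V$ we find
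$$\Psi_A-\Psi_B=\Delta-F<0,\qquad\Psi_Y-\Psi_X=-\Delta<0.$$
Therefore
$$(\pi_i-\pi_{\iota i})(\Psi_i-\Psi_{\iota i})<0\qquad\text{for all }i.\tag{8}$$

Let $\epsilon>0$. Each row solves its own strictly convex problem, so the Nash minimizer is unique and continuous in $\pi$. Brouwer's theorem gives $\pi$ with $\pi P=\pi$. As $\epsilon\to0$, rows $X$ and $Y$ converge, by (3), to the rows chosen above. Any limit of $P$ is a Nash minimizer for $\epsilon=0$. Hence $(\pi,P,\Psi)$ converges to the triple just found, and (8) holds for small $\epsilon$.

In either case, let $(\tilde\pi,\tilde V,\tilde P)$ be the image of $(\pi,V,P)$ under $\iota$, so that $\tilde\Psi_i=\Psi_{\iota i}$. By (8), for small $\nu\ne0$ the numbers
$$b_i=-\frac{\Psi_i-\tilde\Psi_i-\nu}{\ell(\pi_i)-\ell(\tilde\pi_i)}$$
are positive. Choose $\lambda$ so large that $a_i=\lambda-\Psi_i-b_i\ell(\pi_i)\ge0$ for all $i$.

Now charge every move out of $i$ the additional departure cost $W_i(m)=a_i+b_i\ell(m)$, where $m$ is the mass in state $i$. This does not change the Nash minimizers, and
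$$\Psi_i+W_i(\pi_i)=\lambda,\qquad\tilde\Psi_i+W_i(\tilde\pi_i)=\lambda-\nu .$$
So $(\pi,V)$ and $(\tilde\pi,\tilde V)$ are stationary solutions, with critical values $\lambda$ and $\lambda-\nu$. ∎

## 5 Solutions to the initial-terminal value problem

### 5.1 Existence and uniqueness

**Theorem 3.** For all data $\pi^0$ and $V^N$ there is a solution. If assumption 2 holds, all solutions have the same loads at every time, and the same total cost $\pi^0\cdot V^0$. If moreover $\epsilon>0$, the solution is unique.

*Proof.* Matrices $P^0,\dots,P^{N-1}$ determine $\pi^n$ forwards and $V^n$ backwards, continuously. Assign to each row of each $P^n$ its set of best replies for $(\pi^n,V^{n+1})$. By lemma 1 and Kakutani's theorem this correspondence has a fixed point, which is a solution.

For two solutions we use the Lasry–Lions pairing $\phi_n=(\pi^n-\tilde\pi^n)\cdot(V^n-\tilde V^n)$. By (4) it is nonincreasing, and $\phi_0=\phi_N=0$. So the left-hand side of (4) vanishes at each step, and the loads agree. Summing (5) over $n$ gives $\pi^0\cdot(V^0-\tilde V^0)\le0$, and symmetry gives equality.

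If $\epsilon>0$, then (4) shows that $P^n$ and $\tilde P^n$ agree on the rows with $\pi_i^n>0$. Hence $\pi^n=\tilde\pi^n$ by forward induction. Proposition 2 then gives $V^n=\tilde V^n$ by backward induction. ∎

### 5.2 Non-uniqueness

**Theorem 4.** Let $\ell$ satisfy assumption 1 but not assumption 2, and let $\epsilon\ge0$. There is a game built from $\ell$, with four states and only private resources, in which an initial-terminal value problem with $N=3$ has two solutions with different loads.

*Proof.* Again it suffices to treat $\epsilon=0$ and small $\epsilon>0$. Take the base game with $\alpha=Z$. Add departure costs $b\,\ell(\pi_i)$ at $X,Y$ and $b'\ell(\pi_i)$ at $A,B$, where
$$b=\frac{\Delta}{\ell(\tau)-\ell(1-\tau)},\qquad0<b'<\frac{F-\Delta}{\ell(1)} .$$
Let $\pi^0_X=\pi_Y^0=1/2$ and $V^3=0$. For $\epsilon=0$, optimal rows at times $1$ and $2$ give
$$0\le V_i^1,V_i^2\le2\big(a+(b+b')\ell(1)\big),$$
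whatever $M$ is. Fix $M$ larger than $a$ plus this bound. Then the moves of cost $M$ are not used when $\epsilon=0$.

At time $0$, states $X$ and $Y$ face the same minimization problem. Require them to use a common row $z$, optimal among those with $(1-\sigma)z_A\ge\sigma z_B$. The proof of theorem 3 gives a solution of this constrained problem. If the constraint is slack, convexity makes it a true solution, and $\pi^1_A>\pi^1_B$. Its image under $\iota$ is then a second solution, with different loads.

It remains to show that the constraint is slack for $\epsilon=0$ and for small $\epsilon>0$. If not, passing to a limit gives a constrained solution for $\epsilon=0$ with an active constraint. In it, $\pi^1_A=\sigma$ and $\pi_B^1=1-\sigma$. Moving mass from $B$ to $A$ respects the constraint, so $V^1_A\ge V^1_B$.

On the other hand,
$$V_Y^2-V_X^2=b\big(\ell(\pi_Y^2)-\ell(1-\pi^2_Y)\big)$$
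is increasing in $\pi_Y^2$, and equals $\Delta$ when $\pi^2_Y=\tau$. By lemma 4, $\pi_Y^2$ is a nonincreasing function of $V_Y^2-V_X^2$, and equals $\tau$ at $\Delta$. Hence $V_Y^2-V_X^2=\Delta$. Lemma 4 now gives
$$V^1_A-V^1_B\le\Delta-F+b'\ell(1)<0,$$
a contradiction. ∎

## 6 Convergence to equilibrium

In this section $\epsilon>0$ and assumption 2 holds. Let $(\bar\pi,\bar V)$ be the stationary solution and $\bar P$ its matrix. Let $(\pi^n,V^n)$, $-N\le n\le N$, be any solution. All constants depend only on the game.

### 6.1 A-priori bounds

Put
$$u_n=\|\pi^n-\bar\pi\|_1,\qquad v_n=\|V^n-\bar V\|_\#,\qquad w_n=\max_i\|P^n_{i\cdot}-\bar P_{i\cdot}\|_1,$$
and $\phi_n=(\pi^n-\bar\pi)\cdot(V^n-\bar V)$.

**Lemma 5.** We have $v_n\le4C_0$ for $n<N$. There are $\delta\in(0,1)$ and $C>0$ such that, for $-N<n\le N-2$,
$$w_n^2\le C(\phi_n-\phi_{n+1}),\qquad u_{n+1}^2\le(1-\delta)u_n^2+\delta^{-1}w_n^2,\qquad v_{n+1}\le C(u_n+w_n).$$

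*Proof.* By lemma 1, $\|\bar V\|_\#\le2C_0$, and $\|V^n\|_\#\le2C_0$ for $n<N$. By (3), the entries of $\bar P$, and of $P^n$ for $n\le N-2$, are at least some $\delta>0$. So are the entries of $\bar\pi$, and of $\pi^n$ for $-N<n<N$.

The first inequality follows from (4) and Pinsker's inequality. For the second, write
$$\pi^{n+1}-\bar\pi=(\pi^n-\bar\pi)\bar P+\pi^n(P^n-\bar P).$$
Doeblin's estimate gives $u_{n+1}\le(1-\delta)u_n+w_n$, and we square using convexity.

Finally, (3) expresses $V^{n+1}$, up to a constant, as a function of $(\pi^n,P^n)$. This function is Lipschitz on the set where all entries are at least $\delta$, because there each load is identically zero or stays in a compact subset of $(0,\infty)$. ∎

### 6.2 Exponential convergence

**Theorem 5.** Suppose assumption 2 holds and $\epsilon>0$. There are $C>0$ and $\theta\in(0,1)$, independent of $N$ and of the initial and terminal data, such that
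$$\|\pi^n-\bar\pi\|_1+\|V^n-\bar V\|_\#\le C\theta^{N-|n|}\qquad\text{for }|n|<N.$$

*Proof.* Let $E_n=u_n^2+v_n^2$, so that $|\phi_n|\le E_n$. For $1\le m\le N-2$, sum the first two inequalities of lemma 5 over $-m\le n<m$. This gives
$$\sum_{n=-m}^{m-1}(u_n^2+w_n^2)\le C(E_{-m}+E_m).$$
With the third inequality, we obtain $\sum_{|n|<m}E_n\le C(E_{-m}+E_m)$.

We finish as in [GMS]. The sums $T_m=\sum_{|n|\le m}E_n$ satisfy $T_{m-1}\le\frac C{C+1}T_m$. Moreover $T_{N-3}\le C(E_{2-N}+E_{N-2})$ is bounded. Since $E_n\le T_{|n|}$, the estimate follows for $|n|\le N-3$. For the remaining $n$ it holds because $E_n$ is bounded. ∎

Assumption 2 cannot be dropped. The two stationary solutions of theorem 2 give solutions on every interval whose distributions stay a fixed distance apart.

## 7 Optimal Stationary Solutions

From now on $\epsilon=0$. A *flow* is a nonnegative matrix $\eta$, and its *mass* is $\sum_{ij}\eta_{ij}$. It is *stationary* if $\sum_j\eta_{ij}=\sum_j\eta_{ji}$ for all $i$. Its cost is
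$$\mathcal C(\eta)=\sum_{ij}a_{ij}\eta_{ij}+\sum_rL_r\Big(\sum_{ij}\alpha^r_{ij}\eta_{ij}\Big).$$
Let $\lambda^*$ be the least cost of a stationary flow of mass one.

Given a stationary solution, multiply $e(\bar\pi,\bar P,\bar V)=\bar V+\bar\lambda$ by $\bar\pi$. As in [GMS], this gives $\bar\lambda=\mathcal C(\bar\eta)$ for $\bar\eta_{ij}=\bar\pi_i\bar P_{ij}$. Hence $\bar\lambda\ge\lambda^*$.

Let $\mathcal L$ be a family of latency functions. Call a pair $(\Lambda,\mu)$, with $\Lambda\ge1$ and $0\le\mu<1$, *admissible* if
$$yL'(x)\le\Lambda L(y)+\mu L(x)\qquad\text{for all }x,y\ge0,\ \ell\in\mathcal L.\tag{9}$$
Let $\rho(\mathcal L)$ be the infimum of $\Lambda/(1-\mu)$ over admissible pairs, with $\inf\emptyset=\infty$.

**Theorem 6.** Let $\epsilon=0$, and let $\mathcal L$ satisfy assumption 1.

(a) If $\rho(\mathcal L)<\infty$, every critical value of every game built from $\mathcal L$ satisfies $\bar\lambda\le\rho(\mathcal L)\lambda^*$. Likewise, if $V^N\ge0$, the total cost of a solution of the initial-terminal value problem is at most $\rho(\mathcal L)$ times that of any sequence of transition matrices with the same data.

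(b) If $1<R<\rho(\mathcal L)$, some game built from $\mathcal L$, with link costs only, has a critical value $\bar\lambda>R\lambda^*$.

### 7.1 The upper bound

*Proof of theorem 6(a).* Let $(\Lambda,\mu)$ be admissible. Let $P$ be a Nash minimizer for $(\pi,V)$, with value $U$ and flow $\eta$. Let $\hat\eta_{ij}=\hat\pi_i\hat P_{ij}$ be any flow of mass one.

Multiply (2) by $\hat\pi_i$ and sum. Drop the nonpositive terms containing $(q_i^r)^2$, and use $\pi_iq_i^r\le x_r$. We obtain
$$\hat\pi\cdot U-\hat\pi\hat P\cdot V\le\sum_{ij}a_{ij}\hat\eta_{ij}+\sum_r\hat x_rL_r'(x_r)\le\Lambda\,\mathcal C(\hat\eta)+\mu\,\mathcal C(\eta).$$
For a stationary solution and an optimal stationary $\hat\eta$, this reads $\bar\lambda\le\Lambda\lambda^*+\mu\bar\lambda$.

For the initial-terminal value problem, sum the inequality over time and use $V^N\ge0$. The two total costs then satisfy $J\le\Lambda\hat J+\mu J$. ∎

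### 7.2 The construction

Let $\mathcal S\subset\mathbb R^2$ consist of the points $(t,t)$ with $t\ge0$, together with the points
$$(s,t)=\Big(\frac{L(y)}{L(x)},\ \frac{yL'(x)}{L(x)}\Big),\qquad x>0,\ y\ge0,\ \ell\in\mathcal L.\tag{10}$$
In the next lemma we allow a total mass other than one; the definitions are unchanged. All moves that are not listed have a large constant cost $M$.

**Lemma 6.** Let $(s,t)\in\mathcal S$, $\omega>0$ and $\delta>0$. There is a game with link costs built from $\mathcal L$ that has, for all large $M$:

1. a stationary solution of mass $\omega$, with $V\ge0$ and critical value $1$;
2. a stationary flow of mass at least $(1-\delta)t\omega$ and cost at most $s\omega$.

Neither depends on $M$, and neither uses a move of cost $M$.

*Proof.* For a point $(t,t)$, take one state with a loop of cost $1$, and $V=0$.

For a point (10), let $\beta=L'(x)/\ell(x)>1$, so that $t=\beta y/x$. Fix an integer $h>\beta$. Then
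$$\gamma:=\frac{\beta}{\beta-1}\cdot\frac{h-1}h>1 .$$
Choose integers $K>k_0\ge\gamma$.

*The network.* The states are $w_0,\dots,w_{hK-1}$ and $z_{k_0},\dots,z_K$, with
$$V(w_j)=j,\qquad V(z_k)=hk .$$
The moves $w_j\to w_{j+1}$, $w_{hk-1}\to z_k$ and $z_k\to z_{k+1}$ are free. The move $z_K\to w_0$ costs $hK+1$. For $k<K$, the exit $z_k\to w_0$ is a congested link, specified below.

*The equilibrium flow.* A flow $f_{k_0}$ leaves $w_0$, follows the line to $w_{hk_0-1}$, and enters $z_{k_0}$. At $z_k$, for $k<K$, a fraction $\theta_k=\gamma/(k+1)<1$ exits and the rest goes on. Thus $f_{k+1}=(1-\theta_k)f_k$, and the exit flow is $\eta_k=\theta_kf_k$. At $z_K$ everything exits. Choose $f_{k_0}$ so that the mass is $\omega$. The empty states use any free move.

Give the exit at $z_k$, when it carries a flow $\xi$, the cost
$$\frac{h(k+1)}{L'(x)}\,\ell\Big(\frac{x\xi}{\eta_k}\Big).$$
At $\xi=\eta_k$ its cost per agent is $h(k+1)/\beta$, and its marginal cost is $h(k+1)$.

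*Verification.* Let $M\ge hK+1$. At $w_j$, every free move leads to a state of value $j+1$. So the row is optimal, and $e=V+1$ there. The same holds at $z_K$.

At $z_k$, for $k<K$, the marginal cost of exiting equals the cost $V(z_{k+1})=h(k+1)$ of going on, and every other move costs more. By convexity the row is optimal. Its value is
$$h(k+1)\Big(1-\theta_k\frac{\beta-1}\beta\Big)=h(k+1)-(h-1)=V(z_k)+1 .$$
This proves the first claim.

Since the critical value is $1$, the cost of this flow equals its mass:
$$\omega=\Sigma+f_K(hK+1),\qquad\Sigma:=\sum_{k<K}\eta_k\frac{h(k+1)}\beta .$$
Now
$$f_K\le\omega\exp\Big(-\gamma\sum_{j=k_0+1}^K\frac1j\Big)\le\omega\Big(\frac{k_0+1}{K+1}\Big)^\gamma .$$
As $\gamma>1$, we get $\Sigma\to\omega$ when $K\to\infty$ with $k_0$ fixed.

*The competitor.* For each $k<K$, send a flow $(y/x)\eta_k$ around the cycle $w_0,\dots,w_{hk-1},z_k$, which has $hk+1$ states. The total cost is
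$$\sum_{k<K}\frac yx\,\eta_k\,\frac{h(k+1)}{L'(x)}\,\ell(y)=s\Sigma\le s\omega .$$
The total mass is
$$\frac yx\sum_{k<K}\eta_k(hk+1)\ge\frac{k_0}{k_0+1}\,t\,\Sigma .$$
Taking first $k_0$ and then $K$ large proves the second claim. ∎

Each $z_k$ holds traffic back from its exit, which it prices at marginal cost, and passes the remainder to a dearer exit. This resembles the procrastination of a present-biased agent in [KO], although no agent here discounts the future.

*Proof of theorem 6(b).* We claim that the convex hull of $\mathcal S$ meets the open set $\{s<1/R,\ t>1\}$. Otherwise separation gives $\kappa_1,\kappa_2\ge0$, not both zero, with
$$\kappa_2t-\kappa_1s\le\kappa_2-\kappa_1/R\qquad\text{on }\mathcal S.$$
The points $(t,t)$, for $t=0$ and for $t\to\infty$, give $\kappa_1/R\le\kappa_2\le\kappa_1$. Hence $\Lambda=\kappa_1/\kappa_2\ge1$ and $\mu=1-\Lambda/R\in[0,1)$. The points (10) give (9) for $x>0$, and continuity gives it for $x=0$. So $\rho(\mathcal L)\le\Lambda/(1-\mu)=R$, a contradiction.

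There are therefore finitely many points $(s_m,t_m)\in\mathcal S$, and weights $\omega_m>0$ of sum one, with
$$\sum_m\omega_ms_m<1/R,\qquad\sum_m\omega_mt_m>1 .$$
Apply lemma 6 to each point, with $\delta$ small. Take the disjoint union of the resulting games, and give all new moves the cost $M$. Since $V\ge0$, for large $M$ the union of the stationary solutions is a stationary solution of mass one, with $\bar\lambda=1$.

The union of the competitors has mass at least one and cost less than $1/R$. Scaling it down to mass one does not increase its cost. Hence $\lambda^*<1/R$. ∎

### 7.3 Polynomial latencies

**Corollary.** Let $\epsilon=0$. Let $\mathcal L=\{x^p\}$ for a real $p\ge1$, or, for an integer $p\geq1$, let $\mathcal L$ consist of the nonconstant polynomials of degree at most $p$ with nonnegative coefficients. The least constant $R$ such that $\bar\lambda\le R\lambda^*$, for all critical values of all games built from $\mathcal L$, is $(p+1)^{p+1}$.

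*Proof.* For $0\le k\le p$, the weighted arithmetic-geometric mean inequality gives
$$(k+1)\,y\,x^k\le(p+1)^ky^{k+1}+\frac k{p+1}x^{k+1}.$$
So $\Lambda=(p+1)^p$ and $\mu=p/(p+1)$ form an admissible pair, and $\rho(\mathcal L)\le(p+1)^{p+1}$.

Conversely, take $\ell=x^p$, $x=1$ and $y=1/(p+1)$ in (9). This gives $1-\mu\le\Lambda(p+1)^{-(p+1)}$ for every admissible pair. Now apply theorem 6. ∎

For $p\le3$, theorem 1 shows that the games of §7.2 have only one critical value. The constants $4$, $27$ and $256$, for affine, quadratic and cubic latencies, are therefore not caused by a bad choice among equilibria. Our examples approach these constants as the number of states grows; we have not determined the worst ratio for a fixed number of states.
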